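\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iu}{\mathrm{i}}

\title{Exactly Universal Dynamical System Representation of Polynomials and Bounded-Depth Networks with Algebraic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a single quadratic fixed-initial-state constant-input dynamical system (FISCIDS) with $O(n)$ states whose terminal output equals, on all of $\R^n$ and without error, any prescribed polynomial with real algebraic coefficients. The polynomial, of arbitrary degree, is selected by twelve additional constant inputs. More generally, fix a nonsingular differentially algebraic activation on an open set star-shaped at the origin. One system with $O(n+L+d)$ states then reproduces, on compact sets, every network of depth $L$ and arbitrary width whose weights generate a field of transcendence degree at most $d$. No such bound holds without additional inputs. As an application, one system for each $n$ generates a global Lyapunov function for every globally asymptotically stable polynomial vector field that has algebraic coefficients and a local analytic Lyapunov function.
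\end{abstract}

\section{Introduction}

The usual parameterizations of nonlinear functions grow with the function to be represented. Polynomials acquire more monomials, kernel expansions more centers, and neural networks more neurons. Representations by ordinary differential equations (ODEs)~\cite{Chen18} offer an alternative, because a small system can have a complicated flow.

Ohtsuka~\cite{Ohtsuka25} proposed to represent a function as the terminal output of a \textit{fixed-initial-state constant-input dynamical system (FISCIDS)}. He proved that a quadratic FISCIDS (Q-FISCIDS) suffices for every nonsingular differentially algebraic (DA) function on a star-shaped domain. The representation is exact, but the system depends on the function, and its dimension may grow combinatorially. Likewise, in the exact embedding theorem for neural ODEs in~\cite[Theorem 2.18]{Kuehn23}, the vector field is built from the target.

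Models of fixed size are available if exactness is given up. Universal differential equations~\cite{Rubel81,Boshernitzan86,Laczkovich00,Bournez20} and networks with superexpressive activations~\cite{Yarotsky21,Zhang22} approximate all continuous functions. Polynomial ODEs also compute real functions as time tends to infinity~\cite{Bournez07}, and functions of integer arguments in finite time~\cite{Bournez26}. These results do not give an identity between real functions at a finite time. Indeed, no nontrivial algebraic differential equation has all polynomials with rational coefficients among its solutions, since their jets are dense.

This leads to the following question: \textit{Can one and the same finite-dimensional system represent, without error, functions of unbounded size?}

We answer it affirmatively. Part of the constant input of a Q-FISCIDS is used as a \textit{program}, and the rest is the argument of the function. The program selects a closed curve in the complex plane, and the terminal output is a nested sum of residues collected along this curve. A system of fixed size can follow a prescribed curve only approximately. However, a small deformation of a closed curve does not change its residues, so the output is exact.

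The paper makes the following contributions.
\begin{enumerate}
\item For a fixed nonsingular DA activation on an open set star-shaped at the origin, one Q-FISCIDS with $O(n+L+d)$ states and $d+2L+12$ program inputs exactly represents every network with $n$ arguments and depth $L$ whose coefficients generate a field of transcendence degree at most $d$ (Theorem~\ref{th:main}). The width is arbitrary, and polynomials of any degree may be placed between the layers. Equality holds on any prescribed compact set on which the network is defined. It holds on all of $\R^n$ for polynomials and for entire gates such as $\exp$ and $\sin$.
\item At least $d$ program inputs are necessary. Without program inputs, the number of states must grow with the degree even for integer polynomials (Theorem~\ref{th:lower}).
\item One Q-FISCIDS with $O(n^2)$ states generates a global Lyapunov function for every globally asymptotically stable polynomial system on $\R^n$ with algebraic coefficients and a local analytic Lyapunov function (Theorem~\ref{th:lyap}). No fixed-dimensional class in~\cite{Ohtsuka25}, and no fixed network architecture with the above activations, has this property (Theorem~\ref{th:nogo}).
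\end{enumerate}
Rational weights, and hence floating-point weights, correspond to $d=0$. To the best of our knowledge, Theorem~\ref{th:main} is new even for integer polynomials in one variable. It is a statement about representability. The program values can be very large, and no numerical efficiency is claimed.

Three ingredients are borrowed. The quadratization is that of~\cite{Ohtsuka25}. The curve generator adapts Boshernitzan's combination of Kronecker's theorem with a concentrated periodic kernel~\cite{Boshernitzan86}. The addition of one residue at a time by conjugated loops is an analytic counterpart of the Magnus embedding in group theory~\cite{Magnus39}. The new step is a cascade in which these residues evaluate nonlinear layers exactly and can be nested.

Section~\ref{sec:EU} defines exact universality and prepares two tools. Section~\ref{sec:Net} proves the main theorem, Section~\ref{sec:Lyap} treats Lyapunov functions, and Section~\ref{sec:Concl} gives concluding remarks.

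\textit{Notation and Terminology:} A dot denotes $d/d\tau$, $\iu$ is the imaginary unit, and $e_a$ is the $a$-th unit vector. A \textit{loop} is a piecewise smooth path in $\C$ that starts and ends at $1$. The \textit{transcendence degree} of a subfield of $\R$ is the largest number of its elements that are algebraically independent over $\Q$.

\section{Exactly Universal Dynamical Systems}\label{sec:EU}

\subsection{Definition and Interpretation}

Following~\cite{Ohtsuka25}, a \textit{Q-FISCIDS} is a system
\begin{align}
\dot z=F(z)\eta,\quad z(0)=z_0\in\R^N,\quad y=h(z), \label{eq:FISCIDS}
\end{align}
where $\eta$ is a constant input, the entries of $F$ are polynomials of degree at most two, and $h$ is affine. Its \textit{terminal output} $\Phi(\eta)=y(1)$ is analytic on the open set of inputs for which the trajectory exists on $[0,1]$.

\begin{definition}[Exact Universality]
Let $\mathcal C$ be a class of functions $\phi:K\to\R$, where $K\subset\R^n$ may depend on $\phi$. A Q-FISCIDS with input $\eta=(p,\xi)\in\R^q\times\R^n$ is \textit{exactly universal for $\mathcal C$} if, for every $\phi\in\mathcal C$, there is a \textit{program} $p\in\R^q$ such that $\Phi(p,\xi)$ is defined and equals $\phi(\xi)$ for all $\xi\in K$.
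\end{definition}

None of $F$, $h$, and $z_0$ depends on $\phi$. Once $p$ is chosen, (\ref{eq:FISCIDS}) is an input-affine system in $\xi$ whose drift is selected by $p$.

\begin{definition}[Gate]
A \textit{gate} is an analytic map $\alpha:U\to\R^m$ on an open set $U\subset\R^k$, star-shaped at the origin, such that
\[
\partial\alpha(w)/\partial w=G(\alpha(w))
\]
for an $m\times k$ polynomial matrix $G$. It is \textit{entire} if $U=\R^k$ and $\alpha$ extends holomorphically to $\C^k$.
\end{definition}

Such maps are also known as Noetherian chains. Every nonsingular DA function on $U$, in the sense of~\cite[Definition 2]{Ohtsuka25}, is a component of a gate. That gate consists of the derivative coordinates in~\cite[Lemma 1]{Ohtsuka25} and the reciprocals of the denominators appearing there. The maps $e^w$, $(\sin w,\cos w)$, and $(w,e^{-w^2},\operatorname{erf}w)$ are entire gates. Other gates are $\tanh w$ on $\R$ and $(1/(1+w),\log(1+w))$ on $(-1,\infty)$. Finitely many gates can be merged into one by concatenating their arguments and their values.

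\begin{definition}[Networks of Depth $L$]\label{def:net}
Let $\alpha$ be a gate, $\mathbb F$ a subfield of $\R$, and $K\subset\R^n$. Let $\mathcal E_0$ be the set of polynomial functions on $K$ with coefficients in $\mathbb F$. For $\ell\ge1$, let $\mathcal E_\ell$ be the $\mathbb F$-algebra generated by $\mathcal E_{\ell-1}$ and the components of all maps $\alpha\circ f$ with $f\in\mathcal E_{\ell-1}^k$ and $f(K)\subset U$.

The class $\mathcal N_\alpha(n,L,d)$ is the union of the sets $\mathcal E_L$ over all fields $\mathbb F$ of transcendence degree at most $d$ and all compact sets $K$. If $\alpha$ is entire or $L=0$, we also allow $K=\R^n$.
\end{definition}

Thus $\mathcal N_\alpha(n,0,0)$ contains all polynomials with real algebraic coefficients. With suitable gates and algebraic coefficients, depth one covers trigonometric polynomials, Gaussian radial basis expansions, and rational functions whose denominators do not vanish on $K$. Depth $L$ covers feedforward networks with $L$ hidden layers of any width, including skip connections and products of neurons.

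\subsection{Fundamental Properties}

The first lemma allows us to work with general polynomial systems.

\begin{lemma}[Reduction to a Q-FISCIDS]\label{lm:reduction}
Consider a real system $\dot z=P(z,\eta)$, $y=Y(z)$, where $P$ and $Y$ are polynomial of degree at most $\Delta$ and $\eta$ is constant. Suppose that each component of $z(0)$ is a fixed number or a component of $\eta$. Define the \textit{size} $S$ as the total number of components of $z$ and $\eta$ and of terms in $P$ and $Y$. Then there is a Q-FISCIDS with input $(\eta_0,\eta)$ and at most $C_\Delta S$ states such that $\Phi(1,\eta)=y(1)$ whenever $z$ exists on $[0,1]$. Here $C_\Delta$ depends only on $\Delta$.
\end{lemma}

\begin{IEEEproof}
After subtracting $z(0)$ from $z$, we may assume that $z(0)=0$. The output may then depend on $\eta$, and the number of terms grows by a factor of at most $2^\Delta$.

Add states with $\dot\sigma_0=\eta_0$, $\dot\sigma=\eta$, and zero initial values. Replace $\eta$ by $\sigma$ in the output, and replace each monomial $z^a\eta^b$ in $P$ by
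\[
(\Delta+1)\,\sigma_0^{\Delta-|b|}z^a\sigma^b\,\eta_0 .
\]
For $\eta_0=1$, we have $\sigma_0=\tau$ and $\sigma=\tau\eta$, so the new right-hand side is $(\Delta+1)\tau^\Delta P$. The new solution is $z(\tau^{\Delta+1})$, and the terminal output is unchanged.

The system now has the form (\ref{eq:FISCIDS}), except that $F$ and $h$ have degree at most $2\Delta$. As in~\cite[Theorem 3]{Ohtsuka25}, adjoin as states all nonconstant divisors of the monomials in $F$ and $h$. Each monomial has at most $2^{2\Delta}$ divisors. The entries of $F$ and $h$, and the partial derivatives of the adjoined monomials, are affine in the enlarged state. The chain rule therefore gives a Q-FISCIDS.
\end{IEEEproof}

The second lemma concerns the system
\begin{align}
\begin{aligned}
&\dot t=1,\quad \dot r_1=r_1,\quad \dot r_2=r_3,\quad \dot r_3=-\mu r_2,\\
&\dot v=(r_2+\iu r_1)v,\quad \dot g=v,
\end{aligned}\label{eq:gen}
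\end{align}
where $v$ and $g$ are complex and $t(0)=r_2(0)=g(0)=0$. Its four real parameters are $\mu$, $r_1(0)$, $r_3(0)$, and $v(0)$. We put $u=t(1-t)g$, so that
\begin{align}
\dot u=(1-2t)g+t(1-t)v. \label{eq:udot}
\end{align}
Since $u(0)=u(1)=0$, the curve $e^{u(\tau)}$ is a loop for all parameter values.

\begin{lemma}[Loop Generator]\label{lm:gen}
Let $\gamma:[0,1]\to\C\setminus\{0\}$ be a loop that is constant near $\tau=0$ and $\tau=1$ and has winding number zero about $0$. Then $\gamma$ is a uniform limit of loops $e^{u}$ generated by (\ref{eq:gen}).
\end{lemma}

\begin{IEEEproof}
We can write $\gamma(\tau)=\exp(\tau(1-\tau)g_*(\tau))$ with $g_*$ continuous and $g_*(0)=0$. It suffices to achieve $|g-g_*|\le4A$ for any given $A>0$.

Choose $m$ so that $g_*$ has oscillation at most $A$ on each interval $I_j=[(j-1)/m,j/m]$. Put $a_0=0$ and $a_j=a_{j-1}+A\nu_j$, where the unit complex number $\nu_j$ points from $a_{j-1}$ toward $g_*(j/m)$. If these points coincide, $\nu_j$ is arbitrary. By induction, $|a_{j-1}-g_*(j/m)|\le2A$ and $|a_j-g_*(j/m)|\le A$.

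Let $\tau_j$ be the midpoint of $I_j$. Since $e^{1/(2m)}$ is transcendental, the numbers $e^{\tau_j}-1$ are linearly independent over $\Q$. By Kronecker's theorem, there is $\theta\in\R$ with
\[
|\exp(\iu\theta(e^{\tau_j}-1))-\nu_j|<1/m,\quad j=1,\ldots,m.
\]
For $\mu=(2\pi m)^2$, $r_1(0)=\theta$, and $r_3(0)=\lambda\mu$, we have
\[
v(\tau)=v(0)\,e^{\lambda(1-\cos2\pi m\tau)}\exp(\iu\theta(e^\tau-1)).
\]
Choose $v(0)>0$ so that $\int_{I_j}|v|\,d\tau=A$ for all $j$. As $\lambda\to\infty$, the measure $|v|\,d\tau$ on $I_j$ concentrates at $\tau_j$. Hence $|\int_{I_j}v\,d\tau-A\nu_j|\le A/m$ for large $\lambda$, and $|g(j/m)-a_j|\le A$. Both $g$ and $g_*$ oscillate by at most $A$ on $I_j$, so $|g-g_*|\le4A$.
\end{IEEEproof}

\subsection{A Direct Illustration}

\begin{example}[One Hidden Layer]\label{ex:one}
Let $H$ be an entire function, put $\xi_0=1$, and let $\zeta_0,\ldots,\zeta_n$ be the $(n+2)$-th roots of unity other than $1$. Consider the multivalued functions
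\begin{align*}
w(s)&=\frac1{2\pi\iu}\sum_{j=0}^n\xi_j\int_1^s\frac{d\varsigma}{\varsigma-\zeta_j},\\
y(s)&=\frac{\epsilon}{2\pi\iu}\int_1^s\frac{H(w(\varsigma^2))}{\varsigma+1}\,d\varsigma .
\end{align*}
After a loop with winding number $a_j$ about $\zeta_j$, the value of $w$ is $a_0+a_1\xi_1+\cdots+a_n\xi_n$. The pole $\varsigma=-1$ of the second integrand satisfies $\varsigma^2=1$. Its residues on the various sheets are therefore exactly the neurons $H(a_0+a_1\xi_1+\cdots+a_n\xi_n)$.

A path that travels to one of these poles, circles it, and returns by the same route adds $\epsilon$ times that neuron to $y$. The contributions of the outward and return trips cancel. A wider network thus needs a longer loop, but no additional equations.
\end{example}

\section{Exact Universality for Networks}\label{sec:Net}

\subsection{Programming by Loops}

Consider gates $\alpha_\ell:U_\ell\to\R^{m_\ell}$ with $U_\ell\subset\R^{k_\ell}$ and matrices $G_\ell$, for $\ell=1,\ldots,J$. Fix $K\subset\R^n$. Let $\mathcal X_0$ consist of the single map $\xi\mapsto(1,\xi)$ on $K$, and put $m_0=n+1$. Recursively, let $\mathcal V_\ell$ be the $\Q$-linear span of the components of the maps in $\mathcal X_\ell$, and let
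\[
\mathcal X_\ell=\{\alpha_\ell\circ f:\ f\in\mathcal V_{\ell-1}^{k_\ell},\ f(K)\subset U_\ell\}.
\]

Put $M_\ell=k_\ell m_{\ell-1}+1$. Label the $M_\ell$-th roots of unity other than $1$ as $\zeta_{\ell ab}$, where $1\le a\le k_\ell$ and $1\le b\le m_{\ell-1}$. Given gains $\epsilon_\ell>0$ and $\xi\in K$, define holomorphic germs at $s=1$ by $x_0(s)=(1,\xi)$ and
\begin{align}
w_{\ell,a}(s)&=\frac{\epsilon_\ell}{2\pi\iu}\sum_{b}\int_1^s\frac{x_{\ell-1,b}(\varsigma^{M_\ell})}{\varsigma-\zeta_{\ell ab}}\,d\varsigma, \label{eq:w}\\
x_\ell(s)&=\alpha_\ell(w_\ell(s)). \label{eq:x}
\end{align}
We collect the variables of the first $\ell$ levels in $Z_0=x_0$ and
\[
Z_\ell(s)=\Bigl(Z_{\ell-1}(s^{M_\ell}),\ \Bigl(\frac{s}{s-\zeta_{\ell ab}}\Bigr)_{a,b},\ x_\ell(s)\Bigr).
\]

A germ depending on $\xi\in K$ \textit{continues uniformly} along a path from $1$ if, for some $\rho>0$ and all $\xi\in K$, it has an analytic continuation along the path whose elements are holomorphic on the discs of radius $\rho$ about the points of the path. If $K$ is compact, we also require a common bound for these elements on these discs, independent of $\xi$.

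This property is stable under perturbation. If a second path from $1$ is uniformly within $\rho/2$ of the first, the same elements give a uniform continuation along it. In particular, the final germs agree if the endpoints agree.

\begin{lemma}[Exact Evaluation by Loops]\label{lm:loop}
Suppose that $K$ is compact or that all gates are entire. For every $\ell$ and every finite set $\mathcal T\subset\mathcal X_\ell$, there are rational gains $\epsilon_1,\ldots,\epsilon_\ell>0$ with the following properties.
\begin{enumerate}
\item $Z_\ell$ continues uniformly along the segment from $1$ to $0$.
\item For each $\psi\in\mathcal T$, there is a loop $\gamma_\psi$ in $\C\setminus\{0\}$, independent of $\xi$ and with winding number zero about $0$, along which $Z_\ell$ continues uniformly. The final value of $x_\ell$ is $\psi(\xi)$ for all $\xi\in K$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
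We use induction on $\ell$. For $\ell=0$, the constant loop suffices. Let $\ell\ge1$. Each $\psi\in\mathcal T$ equals $\alpha_\ell\circ f$ for a finite sum
\begin{align}
f=\frac1Q\sum_j n_j\,\chi_{j,b_j}\,e_{a_j}, \label{eq:f}
\end{align}
where $n_j\in\mathbb Z$ and $\chi_{j,b_j}$ is the $b_j$-th component of a map $\chi_j\in\mathcal X_{\ell-1}$. We use the same positive integer $Q$ for all $\psi$. Apply the induction hypothesis to the finite set of all maps $\chi_j$ that occur. This fixes $\epsilon_1,\ldots,\epsilon_{\ell-1}$.

Write $M=M_\ell$, $\hat Z(s)=Z_{\ell-1}(s^M)$, and $W=w_\ell/\epsilon_\ell$. Neither $\hat Z$ nor $W$ depends on $\epsilon_\ell$.

\textit{Step 1: Reaching a pole on the required sheet.} Fix a term of (\ref{eq:f}) with data $\chi$, $a$, and $b$, and put $\zeta=\zeta_{\ell ab}$. By the winding number condition, $\gamma_\chi=e^{u_\chi}$ for a path $u_\chi$ that starts and ends at $0$. Let $\beta$ be the concatenation of the segment from $1$ to $0$, the segment from $0$ to $\zeta$, and the closed path $\zeta e^{u_\chi/M}$.

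The image of $\beta$ under $s\mapsto s^M$ runs from $1$ to $0$, returns along the same segment, and then follows $\gamma_\chi$. By the induction hypothesis, $Z_{\ell-1}$ continues uniformly along this image, and the first two pieces restore its initial germ. Since $s\mapsto s^M$ is uniformly continuous on bounded sets, $\hat Z$ continues uniformly along $\beta$. It arrives at $\zeta$ with $x_{\ell-1}=\chi(\xi)$.

\textit{Step 2: Adding one term.} Choose a polygonal path $\beta'$ from $1$ that is uniformly close to $\beta$ and avoids $0$ and all the points $\zeta_{\ell a'b'}$. Let $O$ be the positively oriented circle about $\zeta$ through the endpoint of $\beta'$. Let $\lambda$ be the loop that follows $\beta'$, then $O$, and then $\beta'$ backward.

If $\beta'$ is close enough to $\beta$, the closed disc bounded by $O$ contains neither $0$ nor another point $\zeta_{\ell a'b'}$. Moreover, for all $\xi$, it lies well inside the disc on which the final element from Step~1 is holomorphic. Hence $\hat Z$ continues uniformly along $\lambda$ and returns to its initial germ. The two passages along $\beta'$ use the same branch of the integrand in (\ref{eq:w}), so their contributions cancel. By the residue theorem, continuation along $\lambda$ replaces the germ $W$ by
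\begin{align}
W+\chi_b(\xi)\,e_a. \label{eq:incr}
\end{align}
The loop $\lambda$ has winding number zero about $0$.

\textit{Step 3: Summation.} Let $\lambda_j$ be the loop constructed for the $j$-th term of (\ref{eq:f}). Let $\Lambda$ be the concatenation in which $\lambda_j$ is traversed $n_j$ times, backward if $n_j<0$. Each $\lambda_j$ restores the integrand, so the increments (\ref{eq:incr}) add, and $\Lambda$ replaces $W$ by $W+Qf$. For a positive integer $R$, set $\epsilon_\ell=1/(QR)$ and let $\gamma_\psi$ traverse $\Lambda$ exactly $R$ times. The final value of $w_\ell$ is then $f(\xi)$.

\textit{Step 4: Staying in the domain of the gate.} The loop $\Lambda$ and the segment from $1$ to $0$ have finite length and positive distance from the poles in (\ref{eq:w}). Therefore $W$ continues uniformly along both. If all gates are entire, so does $x_\ell=\alpha_\ell(\epsilon_\ell W)$, and $R=1$ suffices.

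Otherwise, $K$ is compact. The elements of $W$ along $\Lambda$ and along the segment are then bounded by a constant $B$ independent of $\xi$ and $R$. After $i$ complete traversals of $\Lambda$, the elements of $w_\ell$ during the next traversal satisfy
\[
\Bigl|w_\ell-\frac iR f(\xi)\Bigr|\le\frac{B}{QR}.
\]
Along the segment, the same bound holds with $i=0$.

Since $U_\ell$ is star-shaped, $\{\vartheta f(\xi):\vartheta\in[0,1],\ \xi\in K\}$ is a compact subset of $U_\ell$. The gate $\alpha_\ell$ extends to a bounded holomorphic map on a complex neighborhood of this set. Choose $R$ so large that, for each of the finitely many $\psi$, the above elements take their values in that neighborhood. Then $x_\ell$, and hence $Z_\ell$, continues uniformly along the segment and along $\gamma_\psi$. The final value of $x_\ell$ is $\alpha_\ell(f(\xi))=\psi(\xi)$.
\end{IEEEproof}

\subsection{The Universal System}

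Polynomials of all degrees can be generated by a single differential equation. The Hermite polynomial $H_D$ has degree $D$ and integer coefficients, and it satisfies $H_D''=2wH_D'-2DH_D$. Thus
\[
\alpha^{D}(w)=(w,\ D,\ H_D(w),\ H_D'(w))
\]
is an entire gate with $G(x)=[1,\ 0,\ x_4,\ 2x_1x_4-2x_2x_3]^\top$. The degree enters only through $\alpha^D(0)$.

We use a standard fact about ridge functions (cf.~\cite{Pinkus99}). Let $\mathcal V$ be a $\Q$-linear space of functions that contains $1$. Then
\begin{align}
f_1\cdots f_i\in\operatorname{span}_\Q\{H_D\circ f:f\in\mathcal V\} \label{eq:polar}
\end{align}
for $0\le i\le D$ and $f_1,\ldots,f_i\in\mathcal V$. Indeed, successive differences show that the integer translates of $H_D$ span all rational polynomials of degree at most $D$. The span in (\ref{eq:polar}) therefore contains $f^i$ for every $f\in\mathcal V$, and polarization gives the products.

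\begin{theorem}[Exactly Universal Q-FISCIDS]\label{th:main}
For every gate $\alpha$, there is a constant $C$ with the following property. For all $n\ge1$ and $L,d\ge0$, there is a Q-FISCIDS with
\[
N\le C(n+L+d),\qquad q=d+2L+12
\]
that is exactly universal for $\mathcal N_\alpha(n,L,d)$.
\end{theorem}

\begin{IEEEproof}
Let $\phi:K\to\R$ belong to $\mathcal N_\alpha(n,L,d)$.

\textit{Step 1: Reduction to rational coefficients.} An expression for $\phi$ involves finitely many coefficients. By the primitive element theorem, the field they generate can be written as $\Q(\omega_1,\ldots,\omega_{d+1})$. Let $\omega_{d+2}$ be the reciprocal of a common denominator of the coefficients. Every coefficient then belongs to $\Q[\omega]$, where $\omega=(\omega_1,\ldots,\omega_{d+2})$.

Hence $\phi$ is a network of depth $L$ with rational coefficients in the $n'=n+d+2$ arguments $(\omega,\xi)$, defined on $\{\omega\}\times K$. We include $\omega$ in the program, and from now on assume that $\mathbb F=\Q$ with $n'$ arguments.

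\textit{Step 2: Choice of gates.} Let $J=2L+2$. At each odd level, use the Hermite gate $\alpha^D$. At levels $2,4,\ldots,2L$, use the gate $(w,w')\mapsto(\alpha(w),w')$ on $U\times\R$. At level $J$, use $w\mapsto w$. Every gate passes an argument through unchanged, so $1\in\mathcal V_0\subset\mathcal V_1\subset\cdots$.

We claim that each element of $\mathcal E_\ell$, $\ell\le L$, belongs to $\mathcal V_{2\ell+1}$ for all sufficiently large $D$. For $\ell=0$, this follows from (\ref{eq:polar}). For $\ell\ge1$, the element is a polynomial in finitely many generators. Each generator is an element of $\mathcal E_{\ell-1}$ or a component of $\alpha\circ f$ with $f\in\mathcal E_{\ell-1}^k$. By induction, all these generators belong to $\mathcal V_{2\ell}$ for large $D$, and (\ref{eq:polar}) proves the claim.

Thus we can fix $D$ with $\phi\in\mathcal V_{J-1}=\mathcal X_J$. By Definition~\ref{def:net}, the domain is compact or all gates used are entire, so Lemma~\ref{lm:loop} applies.

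\textit{Step 3: The differential equations.} Put $\Pi_\ell=M_{\ell+1}\cdots M_J$, with $\Pi_J=1$. In $Z_J(e^u)$, the variables of level $\ell$ are evaluated at $s_\ell=e^{\Pi_\ell u}$. They are $x_\ell$ and $\kappa_{\ell ab}=s_\ell/(s_\ell-\zeta_{\ell ab})$. Since $s_\ell^{M_\ell}=s_{\ell-1}$, differentiation of these variables, using (\ref{eq:w}) and (\ref{eq:x}), gives
\begin{align}
\begin{aligned}
\dot\kappa_{\ell ab}&=\Pi_\ell\,\kappa_{\ell ab}(1-\kappa_{\ell ab})\,\dot u,\\
\dot x_\ell&=\frac{\Pi_\ell\epsilon_\ell}{2\pi\iu}\sum_{a,b}\kappa_{\ell ab}\,x_{\ell-1,b}\,G_\ell(x_\ell)e_a\,\dot u,
\end{aligned}\label{eq:cascade}
\end{align}
with $\kappa_{\ell ab}(0)=1/(1-\zeta_{\ell ab})$ and $x_\ell(0)=\alpha_\ell(0)$ at $\tau=0$. Take (\ref{eq:gen}) and (\ref{eq:cascade}), substitute (\ref{eq:udot}) for $\dot u$, separate real and imaginary parts, and use the output $y=\operatorname{Re}x_J$.

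This is a real polynomial system. It depends on $\phi$ only through the following $d+2L+11$ numbers:
\begin{itemize}
\item the $d+2$ components of $\omega$;
\item the $2L+2$ gains $\epsilon_\ell$;
\item the initial values $D$, $H_D(0)$, and $H_D'(0)$;
\item the four parameters of (\ref{eq:gen}).
\end{itemize}

\textit{Step 4: Exactness.} Lemma~\ref{lm:loop} with $\mathcal T=\{\phi\}$ provides the gains and a loop $\gamma_\phi$. Reparameterize this loop so that it is constant near its endpoints. By Lemma~\ref{lm:gen}, the parameters of (\ref{eq:gen}) can be chosen so that $e^{u}$ is within $\rho/2$ of $\gamma_\phi$, where $\rho$ is the radius of the uniform continuation of $Z_J$.

Both loops end exactly at $1$. Hence, for every $\xi\in K$, the germ $Z_J$ continues along $e^u$ to the same final germ as along $\gamma_\phi$. Differential identities persist under analytic continuation, so this continuation is the solution of (\ref{eq:cascade}) on $[0,1]$. Therefore $y(1)=\phi(\xi)$.

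\textit{Step 5: Dimension.} The degree of the system is bounded in terms of $\alpha$. The first level has $O(n')$ states and terms. The number of states and terms at every other level is bounded in terms of $\alpha$. The size is thus $O(n+L+d)$. Lemma~\ref{lm:reduction}, which adds one program input, completes the proof.
\end{IEEEproof}

\begin{remark}
The requirement on $e^u$ in Step~4 is an open condition. A sufficiently small change in the four parameters of (\ref{eq:gen}) therefore leaves the terminal output exactly unchanged, and these parameters can be taken rational. Vector-valued networks are represented by one copy of the system for each component.
\end{remark}

\begin{example}[A Universal System for Polynomials]
With $H=H_D$, Example~\ref{ex:one} is realized by (\ref{eq:gen}), (\ref{eq:udot}), and
\begin{align*}
\dot\kappa_j&=2\kappa_j(1-\kappa_j)\dot u, & \kappa_j(0)&=1/(1-\zeta_j),\\
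\dot\kappa&=\kappa(1-\kappa)\dot u, & \kappa(0)&=1/2,\\
\dot w&=\textstyle\frac1{\pi\iu}\sum_{j=0}^n\xi_j\kappa_j\,\dot u, & w(0)&=0,\\
\dot h_1&=h_2\dot w, & h_1(0)&=H_D(0),\\
\dot h_2&=2(wh_2-Dh_1)\dot w, & h_2(0)&=H_D'(0),\\
\dot y&=\operatorname{Re}\bigl(\tfrac{\epsilon}{2\pi\iu}\kappa h_1\dot u\bigr), & y(0)&=0.
\end{align*}
The proof of (\ref{eq:polar}) expresses each rational polynomial of degree at most $D$ as a rational combination of values of $H_D$ at integer affine forms. The first gain can therefore be one, and the second level needs only one pole. The proofs above then apply unchanged. These $2n+19$ real equations, with eight parameters besides $\xi$, produce every polynomial in $\Q[\xi_1,\ldots,\xi_n]$ as $y(1)$ on all of $\R^n$.
\end{example}

\subsection{Dimension Bounds}

The next theorem shows that the restriction on the coefficients and the presence of program inputs are both necessary.

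\begin{theorem}[Lower Bounds]\label{th:lower}
\mbox{}
\begin{enumerate}
\item Every Q-FISCIDS that is exactly universal for $\mathcal N_\alpha(n,0,d)$ has $q\ge d$.
\item Suppose that each integer polynomial of degree at most $D$ in $n$ variables agrees near the origin with the terminal output of some $N$-state Q-FISCIDS whose only input is $\xi$. The system may depend on the polynomial. Then
\[
nN\binom{N+2}{2}+2N+1\ge\binom{n+D}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first claim, send $p$ to the Taylor coefficients of $\xi_1,\ldots,\xi_1^d$ in $\Phi(p,\xi)$. This map is analytic on an open subset of $\R^q$. It is onto $\R^d$, because any $d$ real numbers generate a field of transcendence degree at most $d$. Sard's theorem gives $q\ge d$.

For the second claim, the left-hand side counts the coefficients in $(F,h,z_0)$. The homogeneous part of degree $j$ of $\Phi(\xi)$ is $(\mathcal L^jh)(z_0)/j!$, where $\mathcal L$ is the Lie derivative along $F(z)\xi$. Hence the Taylor polynomial of degree $D$ depends polynomially on $(F,h,z_0)$. If the inequality fails, all these Taylor polynomials lie in a proper algebraic subset of the space of polynomials of degree at most $D$. Such a subset cannot contain every integer point.
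\end{IEEEproof}

For $D=n$, some integer polynomials thus need exponentially many states in the setting of~\cite{Ohtsuka25}. With twelve additional constant inputs, $O(n)$ states suffice for all of them.

\section{A Universal System for Lyapunov Functions}\label{sec:Lyap}

The parameterization of Lyapunov functions is one of the motivations in~\cite{Ohtsuka25}. A \textit{Lyapunov function} for $\dot\xi=f(\xi)$ satisfies $V(0)=0$, and $V>0$ and $\nabla V\cdot f<0$ for $\xi\ne0$. It is \textit{local} if this holds near the origin. It is \textit{global} if this holds on $\R^n$ and $V$ is radially unbounded.

Global polynomial Lyapunov functions need not exist for globally asymptotically stable polynomial systems~\cite{Ahmadi11,Zhao26}. We therefore combine an exact polynomial near the origin with an approximation elsewhere. Write $[W]=|W|+|\nabla_\xi W|$, so that $[W_1W_2]\le[W_1][W_2]$ pointwise.

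We use the following result of Bournez and Pouly~\cite[Theorem 1.3]{Bournez20}. There is a fixed autonomous polynomial ODE such that, for all continuous $a_*:\R\to\R$ and $\delta:\R\to(0,\infty)$, some solution on $\R$ has a first component $a$ with $|a-a_*|\le\delta$ everywhere. We call such first components \textit{signals}.

\begin{lemma}[Global $C^1$ Approximation]\label{lm:approx}
There is a system as in Lemma~\ref{lm:reduction}, with degree independent of $n$, size $O(n^2)$, and $O(n)$ parameters besides $\xi$, with the following property. For all smooth $W_*:\R^n\to\R$ and continuous $\varepsilon:\R^n\to(0,\infty)$, the parameters can be chosen so that the terminal output $W$ satisfies $[W-W_*]\le\varepsilon$ on $\R^n$.
\end{lemma}

\begin{IEEEproof}
Take signals $a,c,\lambda,b_1,\ldots,b_n$. Let $T=|\xi|^2+3$ and
\begin{align*}
\Gamma(t,\xi)&=e^{-t\lambda(t)|\xi-b(t)|^2},\qquad E'(t)=c(t)E(t),\\
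I(\xi)&=\int_0^Ta(t)\Gamma(t,\xi)\,dt,\qquad W=E(T)\,I.
\end{align*}
With $t=T\tau$, the states of the signals, $t$, $\Gamma$, $E$, and the running integral satisfy a polynomial system of the stated size. Its initial state does not depend on $\xi$, since $\Gamma(0,\xi)=1$.

\textit{Step 1: Choice of $E$.} For a continuous, positive, nonincreasing function $\delta$ on $[0,\infty)$, put $E_*(t)=\int_t^\infty e^{-s}\delta(s)\,ds$. Then $E_*\le\delta$ and $|E_*'|\le\delta$. Choose $E(0)=E_*(0)$ and $|c-E_*'/E_*|\le e^{-t}$. This gives $0<E\le eE_*$ and $E+|E'|\le3e\delta$. For a suitable $\delta$, we therefore have $[E(T)]\le\varepsilon/7$. It remains to achieve $[I-I_*]\le7$ for the smooth function $I_*=W_*/E(T)$.

\textit{Step 2: Gaussian sums.} By a partition of unity, $I_*=\sum_{k\ge0}I_k$, where $I_k$ is smooth and supported in $\Omega_k=\{k-1\le|\xi|^2\le k+1\}$. Convolve $I_k$ with a narrow Gaussian and take a fine Riemann sum. This gives a finite sum
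\[
S_k=\sum_jc_{kj}\Gamma_{kj},\qquad \Gamma_{kj}=e^{-\lambda_k|\xi-b_{kj}|^2},
\]
with $c_{kj}\ne0$, $b_{kj}\in\Omega_k$, and $[S_k-I_k]\le2^{-k}$ on $\R^n$. Moreover, $A_k=\sum_j|c_{kj}|\le C_k\lambda_k^{n/2}$, where $C_k$ is independent of $\lambda_k$. The set $\{|\xi|^2\le k-2\}$ has positive distance from $\Omega_k$. For large $\lambda_k$, we thus also have $A_k[\Gamma_{kj}]\le2^{-k}$ on that set.

\textit{Step 3: Choice of the signals.} Take disjoint closed intervals in $(k,k+1)$ of lengths $|c_{kj}|/(2A_k)$. Let $a_*$ be a tent function with integral $c_{kj}$ on each of them, and zero elsewhere. Then $|a_*|\le4A_k$ on $[k,k+1]$. Choose continuous $\lambda_*>0$ and $b_*$ with $t\lambda_*(t)=\lambda_k$ and $b_*(t)=b_{kj}$ on these intervals. The corresponding integrand $g_*$ satisfies $\int_k^{k+1}g_*\,dt=S_k$.

For $t\ge0$ bounded and $(a,\lambda,b)$ in a compact set with $\lambda>0$, both $g=a\Gamma$ and $\nabla_\xi g$ are Lipschitz in $(a,\lambda,b)$, uniformly in $t$ and $\xi$. Hence the signals can be chosen so that $[g-g_*]\le2^{-t}$ for all $t\ge0$ and all $\xi$.

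\textit{Step 4: The estimate.} Fix $\xi$ and let $k=\lfloor T\rfloor\ge3$. Then $|\xi|^2<k-2$. Hence $I_l$ vanishes near $\xi$ for $l\ge k$, and $[g_*]\le4\cdot2^{-k}$ for $t\in[k,k+1]$. Therefore
\begin{align*}
[I-I_*]&\le\sum_{l<k}[S_l-I_l]+\int_k^T[g_*]\,dt\\
&\quad+\int_0^T[g-g_*]\,dt+2|\xi|\,|g(T,\xi)|\\
&\le2+4\cdot2^{-k}+2+10\sqrt k\,2^{-k}\le7,
\end{align*}
as required.
\end{IEEEproof}

\begin{theorem}[Converse Lyapunov Theorem with a Fixed System]\label{th:lyap}
For every $n$, there is a Q-FISCIDS with $O(n^2)$ states and $O(n)$ program inputs that has the following property. Let the origin be globally asymptotically stable for $\dot\xi=f(\xi)$, and suppose that one of these conditions holds:
\begin{enumerate}
\item $f$ is polynomial with real algebraic coefficients and has a local analytic Lyapunov function;
\item $f$ is $C^1$ and its Jacobian matrix at the origin is Hurwitz.
\end{enumerate}
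Then $\Phi(p,\cdot)$ is a global Lyapunov function for some program $p$.
\end{theorem}

\begin{IEEEproof}
We first find a polynomial $P$ with algebraic coefficients, an integer $k\ge1$, a number $c>0$, and a closed ball $B$ about the origin such that $P(0)=0$ and
\begin{align}
P\ge c|\xi|^{2k},\quad -\nabla P\cdot f\ge c|\xi|^{2k}\quad\text{on }B. \label{eq:loj}
\end{align}
In the second case, a rational quadratic form suffices. In the first case, the analytic Lyapunov function satisfies such bounds by the {\L}ojasiewicz inequality~\cite{Bierstone88}. Since $f(0)=0$, its Taylor polynomial of degree $2k$ also satisfies them after $c$ and $B$ are reduced. Take $c$ and the radius of $B$ rational. The existence of $P$ is then a first-order statement with real algebraic parameters. By the Tarski--Seidenberg transfer principle~\cite{Bochnak98}, it holds over the field of real algebraic numbers, and the resulting $P$ satisfies (\ref{eq:loj}) over $\R$.

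Next, we extend $P$. There is a smooth global Lyapunov function $V_1$ by the classical converse theorem for locally Lipschitz systems~\cite{Lin96}. Let $3b=\min_{\partial B}P$. Take a smooth nondecreasing function $\varrho$ that is the identity on $(-\infty,b]$ and constant on $[2b,\infty)$. Let $V_2$ equal $\varrho(P)$ on $B$ and that constant outside $B$.

Choose $b'>0$ with $\{V_1\le b'\}\subset B\cap\{P\le b\}$. Let $\chi$ be smooth and unbounded, zero on $(-\infty,b']$, and with positive derivative on $(b',\infty)$. Both terms of $V_*=V_2+\chi(V_1)$ are nonnegative and have nonpositive derivatives along $f$. At each $\xi\ne0$, at least one of them is positive and has a negative derivative. Thus $V_*$ is a smooth global Lyapunov function that equals $P$ near the origin.

The function $W_*=(V_*-P)/|\xi|^{2k}$, extended by zero at the origin, is smooth. Take $W$ from Lemma~\ref{lm:approx} and put $V=P+|\xi|^{2k}W$. Then
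\begin{align*}
|V-V_*|&\le|\xi|^{2k}\varepsilon,\\
|\nabla(V-V_*)\cdot f|&\le|\xi|^{2k}\bigl(2k|f|/|\xi|+|f|\bigr)\varepsilon .
\end{align*}
On bounded subsets of $\R^n\setminus\{0\}$, the ratio $|f|/|\xi|$ is bounded. By (\ref{eq:loj}), $V_*/|\xi|^{2k}$ and $-\nabla V_*\cdot f/|\xi|^{2k}$ have positive lower bounds there. A suitable $\varepsilon$ therefore gives $V\ge V_*/2$ and $\nabla V\cdot f\le\nabla V_*\cdot f/2$. Hence $V$ is a global Lyapunov function.

Finally, two copies of the polynomial system in the proof of Theorem~\ref{th:main}, with $L=d=0$, generate $P$ and $|\xi|^{2k}$ exactly on $\R^n$. Run them in parallel with the system of Lemma~\ref{lm:approx}, take $V$ as the output, and apply Lemma~\ref{lm:reduction}.
\end{IEEEproof}

Exactness matters here because a degenerate equilibrium can force Lyapunov functions to satisfy equalities of arbitrarily high order. Call a family $\{V_\theta\}$ of analytic germs at the origin, indexed by a subset of some $\R^q$, \textit{algebraic} if each Taylor coefficient is a polynomial in $\theta$. The classes $\mathcal Q_N$ of~\cite{Ohtsuka25} are algebraic by the proof of Theorem~\ref{th:lower}. By the chain rule, so is every fixed network architecture built from gates, with $\theta$ consisting of the weights and the values of all gate components at $\xi=0$.

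\begin{theorem}[Incompleteness of Algebraic Families]\label{th:nogo}
For every algebraic family on $\R^2$, there is a polynomial vector field with integer coefficients that has a global polynomial Lyapunov function but no local Lyapunov function in the family.
\end{theorem}

\begin{IEEEproof}
Regard $V_\theta$ as a formal power series for all $\theta\in\R^q$. For $c\in\R^{q+1}$, put $P_c(x)=c_1x+\cdots+c_{q+1}x^{q+1}$. The coefficients of the series
\[
\Psi_{\theta,c}(x)=\frac{\partial V_\theta}{\partial\xi_2}(x,P_c(x))
\]
are polynomials in $(\theta,c)$. By the Hilbert basis theorem, there is $m\ge1$, independent of $(\theta,c)$, such that $\Psi_{\theta,c}=O(x^m)$ implies $\Psi_{\theta,c}=0$.

The set $\mathcal Z$ of pairs $(\theta,c)$ with $\Psi_{\theta,c}=0$ and $\partial V_\theta/\partial\xi_2\ne0$ is a difference of algebraic sets. For fixed $\theta$, it contains only finitely many $c$, because each gives a different prime factor $\xi_2-P_c(\xi_1)$ of a nonzero power series. Hence $\dim\mathcal Z\le q$. Its projection to the $c$-space lies in a proper algebraic subset~\cite{Bochnak98}. Choose an integer point $c$ outside this projection.

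In the coordinates $x=\xi_1$ and $s=\xi_2-P_c(\xi_1)$, consider
\[
\dot x=-x^{2m+1},\qquad \dot s=-s .
\]
This vector field has integer coefficients in $\xi$, and $x^2+s^2$ is a global Lyapunov function.

Suppose that $V_\theta$ is a local Lyapunov function, and write it as $\tilde V(x,s)$. The decrease condition reads $s\tilde V_s>-x^{2m+1}\tilde V_x$. For small $x>0$ and $s=\pm x^m$, it gives $\pm\tilde V_s(x,\pm x^m)\ge-Cx^{m+1}$ with a constant $C$. Since $\tilde V_s$ is locally Lipschitz, $\Psi_{\theta,c}(x)=\tilde V_s(x,0)=O(x^m)$. Thus $\Psi_{\theta,c}=0$. Positive definiteness gives $\partial V_\theta/\partial\xi_2\ne0$. Hence $(\theta,c)\in\mathcal Z$, contrary to the choice of $c$.
\end{IEEEproof}

\section{Conclusion}\label{sec:Concl}

We constructed quadratic systems with fixed coefficients and fixed initial states that exactly represent functions of unbounded size. One system with $O(n)$ states covers all polynomials with algebraic coefficients on $\R^n$. For a fixed gate, $O(n+L+d)$ states cover, on compact sets, all networks of depth $L$ whose coefficients generate a field of transcendence degree at most $d$. Degree and width affect only the values of the program inputs. The construction also gives a fixed finite-dimensional parameterization of global Lyapunov functions under the hypotheses of Theorem~\ref{th:lyap}. It remains open whether the dependence on $L$ is necessary, and whether compactness can be dropped for nonentire gates such as $\tanh$.

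\end{document}
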